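# Double or Nothing: Adjusting Classifiers for Brier Score and Log-Loss at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** After dataset shift, a probabilistic classifier can be adjusted so that its average prediction equals the new class distribution. Existing adjustment procedures reduce one chosen proper loss and promise nothing about any other. We study how far one procedure can protect both Brier score and log-loss. We construct a procedure that always reduces Brier score and at most doubles log-loss, for any number of classes and instances, and we prove that the factor 2 is optimal. The two losses cannot exchange roles. If log-loss must never increase, the best possible factor for Brier score is of order $\pi_{\min}^{-1/2}$, where $\pi_{\min}$ is the smallest class proportion. If log-loss may grow by a factor $c\in[1,4/3]$, the optimal worst-case order is $\pi_{\min}^{-(4-3c)/2}$. Both factors can therefore be absolute constants exactly when $c\ge 4/3$. No bounded general adjuster achieves any pair of constant factors.

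## 1 Introduction

A deployed classifier often meets a population whose class proportions are known although its individual labels are not. The predictions may then be required to agree with these proportions. For example, a bank recalibrates its default probabilities to a target default rate for a portfolio [14]. The result is a single set of probabilities, which different users may evaluate differently. The two usual measures are Brier score and log-loss.

Kull and Flach [9] showed that additive adjustment to the class distribution reduces Brier score and that multiplicative adjustment reduces log-loss. Heiser, Allikivi and Kull [6] generalised this to bounded general adjustment (BGA), which has one procedure for each Bregman divergence. Their guarantee holds for every labelling with the given class distribution, but only for the chosen loss. Both papers observe that adjusting for one loss can increase the other, and [6] recommends adjusting with the loss that will be used in evaluation. This leaves three questions: (1) how large the damage to the other loss can be; (2) whether a different procedure can limit it; (3) how much damage is unavoidable.

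We measure the damage by the factor by which a loss can grow. Our results are: (1) a procedure that reduces Brier score and at most doubles log-loss, and a variant that keeps a third of the Brier reduction guaranteed by BGA at the log-loss factor $1+\sqrt2$; (2) a proof that 2 cannot be replaced by a smaller constant; (3) the order of the best Brier factor for every log-loss factor between 1 and $4/3$, which identifies $4/3$ as the threshold for a constant Brier factor; (4) a proof that every BGA procedure multiplies at least one of the two losses by an unbounded factor; (5) an example showing that constant factors do not extend to all pairs of proper losses.

Section 2 fixes the setting and discusses earlier work. Section 3 defines the new procedures and states their guarantees. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the Supplemental Material.

## 2 Background and Related Work

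### 2.1 Adjusted Predictions and Their Losses

There are $n$ instances and $k\ge2$ classes. Class $j$ has a known number $m_j\ge1$ of instances. We write $m=(m_1,\dots,m_k)$, $\pi=m/n$ and $\pi_{\min}=\min_j\pi_j$.

Let $P$ be the set of $n\times k$ matrices whose rows are probability vectors. Row $i$ of a matrix $a$ is $a_i$, and $e_j$ is the one-hot vector of class $j$. The classifier supplies $p\in P$. We assume that all entries of $p$ are positive, so that its log-loss is finite.

**Definition 1 (Adjusted Predictions [6, 9]).** A matrix $a\in P$ is *adjusted* if $\sum_i a_i=m$. The set of adjusted matrices is $Q$, and the set of its members with one-hot rows is $Y$. An *adjustment procedure* maps $(p,\pi)$ to an element of $Q$.

The hidden labels can be any $y\in Y$. By integrality of the transportation polytope [13], $Q$ is the convex hull of $Y$. The total Brier score and log-loss are
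$$B(a,y)=\|a-y\|^2=\sum_{i,j}(a_{ij}-y_{ij})^2,\qquad L(a,y)=\sum_{i,j}y_{ij}\log\frac1{a_{ij}}.$$
Logarithms are natural, $\log_+=\max(\log,0)$, and $0\cdot\infty=0$. We also use $L(a,q)$ for fractional $q$ and for single rows. It is linear in $q$, and $L(a,q)-L(q,q)$ is a sum of Kullback–Leibler divergences.

### 2.2 Bounded General Adjustment

Let $\phi$ be continuous and strictly convex on the probability simplex, and differentiable in its relative interior.

**Definition 2 (Bounded General Adjuster [6]).** The BGA for $\phi$ returns the $a\in Q$ that minimises
$$\sum_i\big(\phi(a_i)-\phi(p_i)-\langle a_i-p_i,\nabla\phi(p_i)\rangle\big).$$

For log-loss this is multiplicative adjustment, which never increases $L$ [6, 9]. For Brier score it is the Euclidean projection $a^\square$ of $p$ onto $Q$, and the guarantee of [6] reads
$$B(a^\square,y)\le B(p,y)-\|p-a^\square\|^2\qquad\text{for all }y\in Y.\tag{1}$$
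No procedure can guarantee a larger reduction. Indeed, $B(p,y)-B(a,y)$ is affine in $y$, and at the point $y=a^\square$ of $Q$ it is at most $\|p-a^\square\|^2$.

### 2.3 Guarantees for Several Losses

Projection also underlies the theorem that an incoherent forecast is dominated by a coherent one [12]. That different scoring rules can require different dominating forecasts is known as Bronfman's objection [7]. In machine learning, Mohri, Schneider and Wu [10] show that a single coherent model can improve a whole family of Bregman divergences only under restrictive conditions. These works concern exact simultaneous improvement. We ask for the best factors when exact improvement is impossible, and we know of no earlier bounds of this kind for adjustment.

Omniprediction [5], U-calibration [4, 8] and proper calibeating [3] obtain additive guarantees for many losses, but they learn from observed labels. Painsky and Wornell [11] bound other divergences by multiples of the Kullback–Leibler divergence. Such bounds compare two losses of one prediction, whereas we compare each loss before and after adjustment.

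## 3 Guarded Adjustment

**Definition 3 (Attainable Factors).** Let $b,c\ge1$. A procedure *attains* $(b,c)$ for the counts $m$ if, for every $p$, its output $a$ satisfies
$$B(a,y)\le b\,B(p,y)\quad\text{and}\quad L(a,y)\le c\,L(p,y)\qquad\text{for all }y\in Y.$$

Randomisation would not help with guarantees in expectation. Both losses are convex, so a random output can be replaced by its mean.

**Definition 4 (Guarded Adjuster).** The *guarded adjuster* $\alpha^{b,c}$ returns the $a\in Q$ that minimises
$$\max_{y\in Y}\big(B(a,y)-b\,B(p,y)\big)$$
subject to $L(a,y)\le c\,L(p,y)$ for all $y\in Y$.

The feasible set is compact and convex, and it contains the multiplicative adjustment of $p$. The objective is strictly convex, so the minimiser exists and is unique. If any procedure attains $(b,c)$, then $\alpha^{b,c}$ does. The task is to find out for which pairs this happens.

### 3.1 Reducing Brier Score

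Our first result keeps the guaranteed reduction of Brier score and adds a guarantee for log-loss that is independent of $n$, $k$ and $\pi$.

**Theorem 1.** *Let $0\le\theta\le1/3$ and $c=1+\sqrt{(1+\theta)/(1-\theta)}$. If $p$ is not already adjusted, then $a=\alpha^{1,c}(p,\pi)$ satisfies, for all $y\in Y$,*
$$B(a,y)<B(p,y)-\theta\|p-a^\square\|^2,\qquad L(a,y)\le c\,L(p,y).$$
*In particular, $(1,2)$ is attainable for all class counts.*

The choice $\theta=1/3$ keeps a third of the optimal guarantee (1), with $c=1+\sqrt2$.

The proof uses duality to reduce the problem to a single instance. There we modify additive adjustment in two ways. A probability $p_j$ that should be lowered by $t>p_j/2$ becomes $p_j^2/(4t)$ instead of $p_j-t$, which keeps it away from zero. In addition, one distinguished class is guaranteed a minimum probability, determined by the amounts taken from the others.

### 3.2 Protecting Log-Loss

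To bring the log-loss factor below 2, we have to let Brier score increase.

**Theorem 2.** *For all class counts and every $c\in[1,4/3]$, the pair*
$$\Big(10^5\,\pi_{\min}^{-(4-3c)/2},\ c\Big)$$
*is attainable. In particular, $(10^5,4/3)$ is always attainable.*

We have not optimised the constant. The exponent is optimal, as Section 4 shows. The proof moves an adjusted matrix towards the labelling nearest to $p$ by scaling rows, scaling columns and then repairing the marginals. This pattern comes from the rounding algorithm of Altschuler, Weed and Rigollet [1]. The scaling factors and their analysis are specific to our problem.

### 3.3 Implementation

Definition 4 involves exponentially many labellings, but each expression in it has the form $\sum_{i,j}y_{ij}G_{ij}(a)$ with convex $G_{ij}$. Linear programming duality gives
$$\max_{y\in Y}\sum_{i,j}y_{ij}G_{ij}=\min_{v\in\mathbb R^k}\Big(\langle v,m\rangle+\sum_i\max_j\,(G_{ij}-v_j)\Big).$$
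With one vector $v$ for each loss, guarded adjustment becomes a convex optimisation task with $O(nk)$ variables and constraints, as BGA is.

## 4 Lower Bounds

### 4.1 Arbitrary Adjustment Procedures

The factor 2 is forced by a classifier that is nearly certain about all instances but one. Removing its doubt about that instance can increase Brier score. A safe procedure must instead balance the doubt by adding a nearly equal amount elsewhere.

**Theorem 3.** *If $(1,c)$ is attainable for the counts $m$, then $c\ge 2M/(M+1)$, where $M=\max_jm_j$.*

Thus 2 is optimal as $n$ grows, for every fixed class distribution. The next bound comes from a rare class, whose few instances cannot balance many small errors on the other instances without a large Brier score.

**Theorem 4.** *If $c\in[1,4/3]$ and $(b,c)$ is attainable for the counts $m$, then*
$$b\ge\frac1{18}\,(k-1)^{1-c}\,\pi_{\min}^{-(4-3c)/2}.$$

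For $c=1$, Theorems 2 and 4 match up to an absolute constant for every class distribution. For example, with $k$ balanced classes, never increasing log-loss costs a Brier factor of order $\sqrt k$. For two classes the bounds match for every $c\in[1,4/3]$.

Taking the worst case over all $n$, $k$ and $\pi$ with a given value of $\pi_{\min}$, we obtain the following table.

| Log-loss factor | Best Brier factor |
|---|---|
| $1\le c<4/3$ | $\Theta\big(\pi_{\min}^{-(4-3c)/2}\big)$ |
| $4/3\le c<2$ | greater than 1, at most $10^5$ |
| $c\ge2$ | 1 |

### 4.2 General Adjusters and Other Losses

One might hope to obtain constant factors by running BGA with a compromise loss, such as the sum of Brier score and log-loss. This fails for every choice of loss.

**Theorem 5.** *For no $\phi$ and no finite $b,c$ does the BGA for $\phi$ attain $(b,c)$ for all two-class counts.*

Constant factors also depend on which losses are paired. For two classes, the boosting loss $\sqrt{(1-p_j)/p_j}$, where $j$ is the true class, is strictly proper [2].

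**Theorem 6.** *For two classes, no adjustment procedure keeps both Brier score and boosting loss within constant factors of their original values for all $m$, $p$ and $y\in Y$.*

## 5 Conclusion

One adjustment can serve both Brier score and log-loss, although no BGA procedure does so. A guaranteed reduction of Brier score costs a worst-case factor of exactly 2 in log-loss. A constant factor for Brier score costs exactly $4/3$, and below $4/3$ the Brier factor grows as a power of $1/\pi_{\min}$ whose exponent we have determined. The exact Brier factor for $4/3\le c<2$ remains open. Our results assume exact class counts, and we have not evaluated guarded adjustment empirically.

# Supplemental Material: Lemmas and Proofs

## A A Separation Lemma

Both upper bounds use the following standard form of convex duality. Write $\Delta(a)=\sum_ia_i-m$. This vector lies in $Z=\{z\in\mathbb R^k:\sum_jz_j=0\}$.

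**Lemma 1.** *Let $F_s:P\to\mathbb R\cup\{+\infty\}$ be finitely many convex functions, all finite on matrices with positive entries. Suppose that for all weights $\lambda_s\ge0$, not all zero, and every $z\in\mathbb R^k$, some $a\in P$ satisfies*
$$\sum_s\lambda_sF_s(a)+\langle z,\Delta(a)\rangle<0.\tag{2}$$
*Then some $a\in Q$ has $F_s(a)<0$ for all $s$.*

*Proof.* Consider the pairs $(v,\Delta(a))$ where $a\in P$ is positive and $v_s>F_s(a)$ for all $s$. They form a convex set. If the conclusion fails, this set omits the origin. Then some nonzero $(\lambda,z)$ with $z\in Z$ has nonnegative inner product with all its points.

Each $v_s$ can be increased freely, so $\lambda\ge0$. The image of the positive matrices under $\Delta$ contains a neighbourhood of $0$ in $Z$, as one sees by taking all rows equal and close to $\pi$. Hence $\lambda\ne0$.

The left side of (2) is therefore nonnegative for all positive $a$. Now take an $a$ satisfying (2) and mix it with a small amount of a positive matrix. By convexity (2) still holds, a contradiction. ∎

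## B Proof of Theorem 1

Put $\nu=c-1$. Then $\nu\ge1$ and $(1+\theta)/\nu^2=1-\theta$. In the next lemma, $p$ and $a$ are single probability vectors.

**Lemma 2.** *Let $x\in[0,\infty)^k$ and $\omega\in[0,1]^k$. Suppose that $\omega_j=1$ whenever $x_j>0$, and that $\omega_o=0$ for some class $o$. Put $w=\nu\omega+2x$. For every positive probability vector $p$ there is a positive probability vector $a$ such that, for all $j$,*
$$\|a-e_j\|^2-\|p-e_j\|^2+\theta\|a-p\|^2\le2\big(x_j-\langle x,a\rangle\big),\tag{3}$$
$$\log(p_j^c/a_j)<w_j-\langle w,a\rangle.\tag{4}$$

*Proof.* **Construction.** For $\beta\ge0$ put $t_j=x_j-\beta$ and $d_j=\min\{\max(t_j,0),\,p_j/2\}$. Since $x_o=0$, we have $t_o=-\beta$ and $d_o=0$. Define
$$a_j=\begin{cases}p_j-t_j&\text{if }t_j\le p_j/2,\\ p_j^2/(4t_j)&\text{if }t_j>p_j/2\end{cases}\quad(j\ne o),\qquad a_o=\max\{p_o+\beta,\ \|d\|/\nu\}.$$
These numbers are positive and continuous in $\beta$. At $\beta=0$ we have $a_j\le p_j-d_j$ for $j\ne o$ and $a_o\le p_o+\sum_jd_j$, so their sum is at most 1. At $\beta=1$ it exceeds 1. Fix a $\beta$ at which the sum equals 1.

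For all $j$ we then have
$$a_j\ge p_j-t_j,\qquad x_j-\langle x,a\rangle=t_j-\langle t,a\rangle.\tag{5}$$
The inequality uses $p_j^2/(4t_j)+t_j\ge p_j$ for $t_j>0$.

**Brier score.** The right side of (3) minus its left side equals
$$2(a_j-p_j+t_j)+\sum_ls_l,\qquad\text{where } s_l=p_l^2-a_l^2-2t_la_l-\theta(p_l-a_l)^2.$$
By (5), it suffices to show $\sum_ls_l\ge0$. Each $a_l$ has one of three forms.

- If $a_l=p_l-t_l$, then $s_l=(1-\theta)t_l^2\ge(1-\theta)d_l^2$.
- If $a_l=p_l^2/(4t_l)$ with $t_l>p_l/2$, then $d_l=p_l/2$ and $s_l=p_l^2/2-a_l^2-\theta(p_l-a_l)^2$. This is concave in $a_l\in[0,p_l/2]$, with endpoint values $(2-4\theta)d_l^2$ and $(1-\theta)d_l^2$. Since $\theta\le1/3$, again $s_l\ge(1-\theta)d_l^2$.
- If $l=o$ and $a_o=\|d\|/\nu>p_o+\beta$, then $s_o\ge-(1+\theta)a_o^2=-(1-\theta)\|d\|^2$.

Adding these bounds and using $d_o=0$ proves (3).

**Log-loss.** Fix $j$ and let $W=w_j-\langle w,a\rangle$. Put
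$$\tau=\sum_{l:\,t_l>0}t_la_l=\sum_ld_l(p_l-d_l).$$
Then $\langle t,a\rangle\le\tau$, so (5) gives
$$W\ge\nu\big(\omega_j-\langle\omega,a\rangle\big)+2t_j-2\tau.\tag{6}$$

*Case 1: $t_j\le0$.* Let $\delta=a_j-p_j\ge-t_j\ge0$. We have $\omega_j-\langle\omega,a\rangle\ge-(1-a_j)$. Since $d_j=0$, also $\tau\le\frac14\sum_{l\ne j}p_l^2\le\frac14(1-p_j)^2$. From (6) and $\nu\ge1$,
$$W\ge-\nu(1-p_j)-\tfrac12(1-p_j)^2-\delta.$$
On the other hand, $\log p_j<-(1-p_j)-\frac12(1-p_j)^2$ and $\log(p_j/a_j)\le-\delta/a_j\le-\delta$. As $\log(p_j^c/a_j)=\nu\log p_j+\log(p_j/a_j)$, inequality (4) follows.

In the remaining cases $t_j>0$. Then $\omega_j=1$, so $\omega_j-\langle\omega,a\rangle\ge a_o\ge\|d\|/\nu$, and (6) gives
$$W\ge\|d\|+2t_j-2\langle d,p\rangle+2\|d\|^2.\tag{7}$$
Since $c\ge2$, it is enough to prove $\log(p_j^2/a_j)<W$.

*Case 2: $t_j>p_j/2$.* By Cauchy–Schwarz, $\langle d,p\rangle\le\|d\|$. Thus $W\ge2t_j-\|d\|+2\|d\|^2\ge2t_j-\frac18$, whereas
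$$\log(p_j^2/a_j)=\log(4t_j)\le2t_j-1+\log2<2t_j-\tfrac18.$$

*Case 3: $0<t_j\le p_j/2$.* Here $t_j=d_j$. Since $2d_l\le p_l$ for all $l$, we have $2\langle d,p\rangle\le2d_jp_j+(1-p_j)^2$. Therefore (7) gives
$$W\ge3d_j-2d_jp_j-(1-p_j)^2+2d_j^2.$$
Using $d_j\le p_j/2$ twice,
$$\log\frac{p_j^2}{a_j}\le\frac{p_j^2}{p_j-d_j}-1\le p_j-1+d_j+\frac{2d_j^2}{p_j}\le p_j-1+d_j+2d_j^2+d_j(1-p_j).$$
The lower bound for $W$ exceeds the last expression by $(p_j+d_j)(1-p_j)>0$. ∎

*Proof of Theorem 1.* Let $p\notin Q$. We apply Lemma 1 to the functions
$$F_y(a)=B(a,y)-B(p,y)+\theta\|a-p\|^2,\qquad G_y(a)=L(a,y)-cL(p,y)\qquad(y\in Y).$$
Take any weights and any $z$. If all weights of the $G_y$ vanish, then $a=a^\square$ satisfies (2), by (1).

Otherwise, rescale the weights and $z$ so that the weights of the $G_y$ sum to 1. Let $\lambda$ be the total weight of the $F_y$. Adding a constant to all coordinates of $z$ does not affect (2), so assume $\min_jz_j=0$. Set
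$$\omega_j=\min(z_j/\nu,1),\qquad x_j=\frac{\max(z_j-\nu,0)}{2\lambda+2}.$$
The hypotheses of Lemma 2 hold, and $z=2\lambda x+w$. Apply that lemma to every row of $p$, and sum (3) and (4) along any $y\in Y$. Since $y$ has column sums $m$, we obtain
$$F_y(a)\le-2\langle x,\Delta(a)\rangle,\qquad G_y(a)<-\langle w,\Delta(a)\rangle.$$
The weighted sum of these inequalities is (2).

Lemma 1 now gives an $a\in Q$ with all $F_y(a)$ and $G_y(a)$ negative. As $\|a-p\|\ge\|a^\square-p\|$, this $a$ satisfies both inequalities of the theorem. The output of $\alpha^{1,c}$ is feasible and has an objective value no larger, so it satisfies them too.

Finally, if $p\in Q$, then $a=p$ meets the factors $(1,2)$. ∎

## C Proof of Theorem 2

Fix $c\in[1,4/3]$ and put $K=\exp(6)\,\pi_{\min}^{-(4-3c)/2}$. Let $y^*\in Y$ minimise $B(p,\cdot)$. Call the class $h(i)$ that $y^*$ assigns to instance $i$ its *home class*. For $a\in P$ define
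$$D(a)=\sum_i(1-a_{i,h(i)})^2,\qquad\text{so that}\qquad D(a)\le\|a-y^*\|^2\le2D(a).\tag{8}$$

For $q\in Q$ put $r_i=1-q_{i,h(i)}$. Let $\bar r$ be the mean of all the $r_i$, let $R_l$ be their mean over home class $l$, and let $R=\max_lR_l$. Then $R\le\min(1,\bar r/\pi_{\min})$. Because $q$ is adjusted,
$$\sum_{i:\,h(i)\ne l}q_{il}=m_lR_l.\tag{9}$$

Lemma 3 bounds the cost of moving $q$ towards $y^*$. Lemma 4 bounds from below what $p$ already pays, and Lemma 5 compares the two.

**Lemma 3.** *Let $q\in Q$, $\lambda\ge16$ and $0<\sigma\le1$. Put*
$$T=\frac1{\lambda\sigma^2},\qquad g(r)=\tfrac12\log_+(r/T),\qquad\psi(r)=\min(r^2/T,\,r).$$
*There is an $a\in Q$ with $\lambda D(a)\le6\sum_i\psi(r_i)$ and*
$$L(a,q)-L(q,q)\le D(a)+\sum_i\Big(r_i^2+r_i\log\frac1\sigma\Big)+\sum_{i:\,r_i>T}r_i\big(g(r_i)+g(R)+\tfrac12\big).$$

*Proof.* Let $s(r)=\exp(-g(r))$ and $\chi(r)=\sigma s(r)r$. Then $\lambda\chi(r)^2=\psi(r)$, so $\chi\le1/4$ on $[0,1]$.

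Start from $y^*$. In each row $i$, move the mass
$$f_{il}=\sigma\,s(r_i)\,s(R_l)\,q_{il}$$
from the home class to each class $l\ne h(i)$. Let $I_l$ be the total mass moved into class $l$, and $O_l$ the total moved out. By (9), $I_l\le m_l\chi(R_l)\le m_lR_l$. Also $O_l\le m_lR_l$.

Column $l$ now sums to $m_l+I_l-O_l$. If $I_l>O_l$, remove a further $(I_l-O_l)/m_l$ from the home entry of each row with home class $l$. Within that row, give this mass to the classes whose column sums are too small, in proportion to their deficits. Total surplus equals total deficit, so the resulting matrix $a$ has column sums $m$. With $\xi_i=1-a_{i,h(i)}$,
$$\xi_i\le\chi(r_i)+\chi(R_{h(i)})\le\tfrac12,\qquad\sum_i\xi_i=\sum_l\max(I_l,O_l)\le\sum_ir_i.\tag{10}$$
In particular all entries are nonnegative, and $a\in Q$.

The function equal to $r^2/T$ for $r\le T$ and to $2r-T$ for $r>T$ is convex and lies between $\psi$ and $2\psi$. By Jensen's inequality, $m_l\psi(R_l)\le2\sum_{h(i)=l}\psi(r_i)$. Together with $\lambda\xi_i^2\le2\psi(r_i)+2\psi(R_{h(i)})$, this proves the bound on $D(a)$.

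Next consider $L(a,q)-L(q,q)=\sum_{i,l}q_{il}\log(q_{il}/a_{il})$. Since $\xi_i\le1/2$, the home entry of row $i$ contributes
$$(1-r_i)\log\frac{1-r_i}{1-\xi_i}\le r_i^2-r_i+\xi_i+\xi_i^2.$$
By (10), these terms total at most $\sum_ir_i^2+D(a)$. The other entries satisfy $a_{il}\ge f_{il}$. By (9), they contribute at most
$$\sum_ir_i\Big(\log\frac1\sigma+g(r_i)\Big)+\sum_lm_lR_l\,g(R_l).$$

Only classes with $R_l>T$ contribute to the last sum. For such a class, the tangent to the convex function $r\,g(r)$ at $R_l$ is
$$\ell(r)=r\big(g(R_l)+\tfrac12\big)-\tfrac12R_l,$$
and $m_lR_l\,g(R_l)=\sum_{h(i)=l}\ell(r_i)$. If $r_i\le T$, then $\ell(r_i)\le r_ig(r_i)=0$. Otherwise $\ell(r_i)\le r_i(g(R)+\frac12)$. This proves the second bound. ∎

**Lemma 4.** *Let $q\in Q$, $\Lambda>0$ and $\varepsilon_i=1-p_{i,h(i)}$. Put*
$$\Psi_i=\Lambda\varepsilon_i^2+cL(p_i,q_i)-L(q_i,q_i),\qquad\gamma(r)=\frac c2\log\Lambda+\frac{2-c}2\log\max(r,1/\Lambda).$$
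*Then $\Psi_i\ge\frac16\min(\Lambda r_i^2,r_i)$ and $\Psi_i\ge r_i(\gamma(r_i)-1)$.*

*Proof.* Drop the index $i$. Clearly $\Psi\ge0$, so assume $r>0$. Merging all classes other than the home class cannot increase the Kullback–Leibler divergence. Hence
$$L(p,q)-L(q,q)\ge r\log\frac r\varepsilon+(1-r)\log\frac{1-r}{1-\varepsilon}\ge r\log\frac r\varepsilon-r+\varepsilon.\tag{11}$$
If $\varepsilon\ge r/2$, then $\Psi\ge\Lambda r^2/4$. Otherwise the right side of (11) is at least $r(\log2-\frac12)\ge r/6$. This proves the first bound.

Each class other than the home class has probability at most $\varepsilon$ under $p$, so $L(p,q)\ge r\log(1/\varepsilon)$. With (11), this gives
$$\Psi\ge\Lambda\varepsilon^2+\varepsilon+r(\log r-1-c\log\varepsilon).$$
Let $\varepsilon^*=\min(r,\sqrt{r/\Lambda})$ and $\rho=\varepsilon/\varepsilon^*$. Then $\Lambda\varepsilon^2+\varepsilon\ge r\min(\rho,\rho^2)\ge cr\log\rho$. Therefore
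$$\Psi\ge r(\log r-c\log\varepsilon^*-1).$$
If $r\ge1/\Lambda$, then $\log r-c\log\varepsilon^*=\gamma(r)$. Otherwise it equals $(c-1)\log(1/r)\ge(c-1)\log\Lambda=\gamma(r)$. ∎

**Lemma 5.** *For all $q\in Q$ and $\mu\ge0$ there is an $a\in Q$ with*
$$\mu D(a)+L(a,q)\le96K\mu D(p)+cL(p,q).$$

*Proof.* If $\mu\le1$, take $a=q$. By Pinsker's inequality,
$$r_i^2\le2\varepsilon_i^2+2(r_i-\varepsilon_i)^2\le2\varepsilon_i^2+L(p_i,q_i)-L(q_i,q_i).$$
Multiplying by $\mu$ and summing over $i$ gives the claim.

If $\mu>1$, apply Lemmas 3 and 4 with
$$\lambda=96\mu,\qquad\Lambda=K\lambda,\qquad\sigma=\min\big\{1,\exp\big(\tfrac52-\gamma(\bar r)\big)\big\}.$$
Then $(\mu+1)D(a)\le\frac18\sum_i\psi(r_i)$. Consequently $\mu D(a)+L(a,q)-L(q,q)\le\sum_iC_i$, where
$$C_i=\tfrac18\psi(r_i)+r_i^2+r_i\log\frac1\sigma+\mathbf 1[r_i>T]\,r_i\big(g(r_i)+g(R)+\tfrac12\big).$$
It remains to show $\sum_iC_i\le\sum_i\Psi_i$. Note that $\frac18\psi(r)+r^2\le\frac98r$ on $[0,1]$.

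We first bound $g(R)$, which is where the exponent $4-3c$ enters. Let $u=\max(\bar r,1/\Lambda)$. Since $0\le4-3c\le1$,
$$R\le\min(1,u/\pi_{\min})\le(u/\pi_{\min})^{4-3c}=\exp(-12)K^2u^{4-3c}.$$
Also $1/T=\lambda\sigma^2\le\exp(5)K^{-1}\Lambda^{1-c}u^{c-2}$. Multiplying these bounds and using $\Lambda u\ge1$,
$$R/T\le\exp(-7)K\Lambda^{c-1}(\Lambda u)^{2-2c}\le\exp(-6)K\Lambda^{c-1}.$$
The last expression is at least 1, so
$$g(R)\le\tfrac12\log(K\Lambda^{c-1})-3.\tag{12}$$

Consider a row with $r_i>T$. Then $\log(1/\sigma)+g(r_i)=\frac12\log(\lambda r_i)$. Since $1/\Lambda\le r_i\le1$,
$$\gamma(r_i)\ge\tfrac12\log(\lambda r_i)+\tfrac12\log(K\Lambda^{c-1}).$$
By (12) and Lemma 4,
$$C_i\le r_i\big(\tfrac98+\tfrac12-3+\gamma(r_i)\big)\le\Psi_i-\tfrac38r_i.\tag{13}$$

For the rows with $r_i\le T$ we distinguish two cases. If $\sigma=1$, then $T=1/\lambda$, and these rows satisfy
$$C_i=\Big(\frac18+\frac1\lambda\Big)\lambda r_i^2\le\tfrac16\lambda r_i^2\le\tfrac16\min(\Lambda r_i^2,r_i)\le\Psi_i.$$
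Together with (13), this proves the claim.

If $\sigma<1$, these rows satisfy
$$C_i\le r_i\big(\tfrac98-\tfrac52+\gamma(\bar r)\big)\le\Psi_i-\tfrac38r_i+r_i\big(\gamma(\bar r)-\gamma(r_i)\big).$$
The last term is zero if $r_i=0$, and otherwise it is at most $\frac12r_i\log_+(\bar r/r_i)\le\frac38\bar r$. With (13), every row thus has $C_i\le\Psi_i+\frac38(\bar r-r_i)$. Summing over $i$ completes the proof. ∎

*Proof of Theorem 2.* If $p\in Q$, take $a=p$. Otherwise apply Lemma 1 to the function $D(a)-97K\,D(p)$, with weight $\mu$, and to the functions $L(a,y)-cL(p,y)$ for $y\in Y$. Note that $D(p)>0$. All the witnesses below lie in $Q$, so $z$ plays no role.

If all log-loss weights vanish, then $a=y^*$ satisfies (2). Otherwise rescale so that they sum to 1, and let $q\in Q$ be the corresponding mixture of labellings. If $\mu>0$, Lemma 5 gives (2). If $\mu=0$, then $a=q$ gives (2), because $p\ne q$ implies $L(q,q)<L(p,q)$.

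We obtain an $a\in Q$ with $L(a,y)<cL(p,y)$ for all $y\in Y$. By (8), it also satisfies $\|a-y^*\|^2\le194K\|p-y^*\|^2$. Every $y\in Y$ has $\|p-y^*\|\le\|p-y\|$, so
$$\|a-y\|\le\|a-y^*\|+\|y^*-p\|+\|p-y\|\le\big(\sqrt{194K}+2\big)\|p-y\|.$$
Since $\big(\sqrt{194\exp(6)}+2\big)^2<10^5$ and $K\ge\exp(6)$, the theorem follows. ∎

## D Proofs of the Lower Bounds

*Proof of Theorem 3.* Number the classes so that $m_1=M$. Fix $y^*\in Y$ and an instance $i_0$ of class 2. Let $p'$ agree with $y^*$ except that $p'_{i_0}=(1-\varepsilon)e_2+\varepsilon e_1$, and set $p_{ij}=(1-\varepsilon^2)p'_{ij}+\varepsilon^2/k$. We let $\varepsilon\to0$ with the counts fixed. Then $L(p,y^*)=\varepsilon+O(\varepsilon^2)$.

Let $a$ be the output of a procedure attaining $(1,c)$. Put $\xi_i=1-\langle a_i,y_i^*\rangle$ and $X=\sum_i\xi_i$. Because $a$ is adjusted, the sum of the $\xi_i$ over one class equals the mass that the other instances give to that class. That mass is at most the sum of the remaining $\xi_i$. Hence each class contributes at most $X/2$ to $X$.

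Obtain $y$ from $y^*$ by exchanging the labels of $i_0$ and an instance $i$ of class 1. Then $B(p,y)=4-4\varepsilon+O(\varepsilon^2)$, while
$$B(a,y)\ge2(1-\xi_{i_0})^2+2(1-\xi_i)^2\ge4-4\xi_{i_0}-4\xi_i.$$
Thus $\xi_{i_0}+\xi_i\ge\varepsilon-O(\varepsilon^2)$. Averaging over the $M$ choices of $i$ gives $X/2+X/(2M)\ge\varepsilon-O(\varepsilon^2)$. It follows that
$$L(a,y^*)\ge X\ge\frac{2M}{M+1}\,\varepsilon-O(\varepsilon^2).$$
Divide by $L(p,y^*)$ and let $\varepsilon\to0$. ∎

*Proof of Theorem 4.* Let class 1 be the rarest, and put $N=(1-\pi_1)/\pi_1\ge1$. Let $\rho$ be $\pi$ conditioned on the classes $2,\dots,k$. Its entropy $H$ is at most $\log(k-1)$. Fix $y^*\in Y$ and put $\eta=1/(2\sqrt N)$ and $\varepsilon=1/(2N)$. Define $p$ and $q$ as follows.

| Class of $i$ under $y^*$ | $p_i$ | $q_i$ |
|---|---|---|
| $1$ | $(1-\eta)e_1+\eta\rho$ | $\rho$ |
| $l\ne1$ | $(1-\varepsilon)e_l+\varepsilon e_1$ | $(1-\frac1N)e_l+\frac1Ne_1$ |

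There are $m_1N$ rows of the second kind, and $m_l=m_1N\rho_l$ for $l\ne1$. Hence $q\in Q$. Direct calculation gives
$$B(p,y^*)\le2m_1\eta^2+2m_1N\varepsilon^2=m_1/N$$
and
$$\frac{L(p,q)}{m_1}=H+\log\frac1{\eta\varepsilon}+(N-1)\log\frac1{1-\varepsilon}\le H+\tfrac32\log N+\log4+\tfrac12.$$
We use $p$ only through $B(p,y^*)$ and $L(p,q)$, and both are continuous at $p$. Any zero entries of $p$ can therefore be made positive by a perturbation tending to zero, without affecting the final inequality.

Let $a$ be the output of a procedure attaining $(b,c)$, and let $\xi$ be the mean of $1-a_{i1}$ over the rows of the first kind. Then $m_1\xi^2\le B(a,y^*)\le bm_1/N$, so $\xi^2\le b/N$.

Since $a$ is adjusted, the mean of $a_{i1}$ over the rows of the second kind is $\xi/N$. By the inequalities of Gibbs and Jensen, the two kinds of rows contribute at least $m_1(H+\log(1/\xi))$ and $m_1\log(N/\xi)$ to $L(a,q)$, respectively. Hence
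$$L(a,q)\ge m_1(H+2\log N-\log b).$$
As $q$ is a mixture of labellings, $L(a,q)\le cL(p,q)$. This yields
$$\log b\ge\frac{4-3c}2\log N-(c-1)H-c\big(\log4+\tfrac12\big).$$
The theorem follows from $N\ge1/(2\pi_{\min})$ and $\sqrt2\,\exp\big(\tfrac43(\log4+\tfrac12)\big)<18$. ∎

The last two proofs concern two classes, so we identify a prediction with its probability of class 1.

**Lemma 6.** *Let $m=(1,N)$ and $0<\varepsilon<1/\sqrt N$. Give the first instance the prediction $1-\sqrt N\varepsilon$ and the other $N$ instances the prediction $\varepsilon$. If an adjustment has Brier factor at most $b$, then the total probability $\xi$ that it gives to those $N$ instances is at most $\sqrt{2bN}\,\varepsilon$.*

*Proof.* The first instance receives $1-\xi$. If it is the instance of class 1, then the Brier score is $4N\varepsilon^2$ before adjustment and at least $2\xi^2$ afterwards. ∎

*Proof of Theorem 5.* Suppose that the BGA for $\phi$ attains $(b,c)$ for all two-class counts. Let $f$ be the derivative of $x\mapsto\phi(x,1-x)$. It is strictly increasing on $(0,1)$. Each instance can have either label, so a finite $c$ forces all outputs into $(0,1)$. By the first-order conditions, $f(p_i)-f(a_i)$ is then independent of $i$. In particular, equal predictions receive equal outputs.

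First take $p=(3/4,3/4,\varepsilon)$ and $m=(1,2)$. Then $a_1=a_2<1/2$, so
$$f(\varepsilon)-f(a_3)\ge f(3/4)-f(1/2)>0.$$
This holds for arbitrarily small $\varepsilon$, with $0<a_3<\varepsilon$. Thus $f$ has no finite limit at $0$, and $f(x)\to-\infty$ as $x\to0$.

Next fix an integer $M\ge\sqrt{2b}$, so that $M\ge2$. Apply Lemma 6 with $N=M^6$ and $\varepsilon=M^{-s}$, for an integer $s\ge5$. Then $\xi\le M^4\varepsilon$, and each of the last $N$ instances receives $\xi/N\le\varepsilon/M^2$. The first-order conditions imply
$$f(\varepsilon)-f(\varepsilon/M^2)\le f(1-M^3\varepsilon)-f(1-M^4\varepsilon).$$
The same example with the classes exchanged gives
$$f(1-\varepsilon/M^2)-f(1-\varepsilon)\le f(M^4\varepsilon)-f(M^3\varepsilon).$$

Put $G_s=f(1-M^{-s})-f(M^{-s})$. The sum of the two inequalities is $G_{s+2}-G_s\le G_{s-3}-G_{s-4}$. Summing over $s=5,\dots,S$ gives
$$G_{S+2}+G_{S+1}-G_{S-3}\le G_5+G_6-G_1.$$
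The sequence $G_s$ is increasing, so this shows that it is bounded. That contradicts $f(x)\to-\infty$. ∎

*Proof of Theorem 6.* Suppose that the Brier factor is at most $b$, and take the input of Lemma 6. One of the last $N$ instances receives probability at most $\varepsilon\sqrt{2b/N}$. Let it be the instance of class 1.

Keep $N$ fixed and let $\varepsilon\to0$. The boosting loss is $(1+N^{-1/4}+o(1))\,\varepsilon^{-1/2}$ before adjustment and at least $\big((N/(2b))^{1/4}-o(1)\big)\varepsilon^{-1/2}$ afterwards. The factor for boosting loss is therefore at least $\frac12(N/(2b))^{1/4}$, which is unbounded in $N$. ∎
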